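# Testing Quantum Exchangeability On-Line without Disturbing the Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning from quantum data relies on exchangeability, but measuring the examples to check this assumption usually spoils them. We construct exchangeability martingales for a stream of quantum systems of finite dimension $d$ that avoid this: if the stream is exchangeable then, at any time and whatever has been observed, one random shuffle restores the joint state of the examples exactly. Against any given source, however entangled or non-stationary, such a martingale can be chosen to have expected log-capital at least $\Delta_n-8\sqrt{\Delta_n}-2d^2\ln(n+1)$ at all times $n$. Here $\Delta_n$ is the relative entropy distance from exchangeability, which no batch measurement can exceed by more than $d^2\ln(n+1)$. The square root has the optimal order in the worst case, even among on-line procedures that destroy the examples. A single martingale attains the optimal growth rate against all stationary ergodic sources. It also detects a change between two unknown states with first-order optimal delay, provided the first state is invertible and the log-threshold is superlogarithmic and sublinear in the time of the change. Our procedures store the examples and measure them jointly; we make no claims about computational efficiency.

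## 1 Introduction

Most guarantees in quantum tomography and quantum learning theory assume that the examples are independent copies of one state (see [6] for a discussion). Classically this assumption can be monitored by the exchangeability martingales of Vovk, Nouretdinov and Gammerman [21], after which the data are still there to be learned from. Quantum examples cannot be copied, and so it appears that each must be spent either on testing or on learning. This paper shows that no such choice is necessary. Exchangeability can be monitored with exact validity and with almost all the power of the best batch measurement, while exchangeable examples are handed back intact.

Our starting point is a remark in [21], developed in [19]: a non-trivial exchangeability martingale has to forget part of the data. The p-values of a confidence transducer say nothing about the bag of examples. We turn this into a measurement that never looks at the bag in the first place.

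The efficiency of classical conformal martingales is studied in, e.g., [20] and [1]. On the quantum side, Stein's lemma [15, 18] and its universal version [12] concern one measurement at a fixed time. The sequential procedures known to us consume the examples: they either measure them one at a time [22] or detect a change from a known state [5, 8]. We borrow several ideas from quantum information theory. Schur–Weyl duality was used for estimation and testing in [16, 12], and sequentially, for entanglement concentration, in [3]. Coarsening a measurement to limit the damage it does is used for data compression in [14]. The new difficulty is that evidence has to be collected at every time, and the best measurements for different times need not commute.

The problem is stated in §2. In §3 we define quantum confidence transducers and show that they are valid and do not disturb (Theorem 1). In §4 we use them to construct martingales that are almost optimal against a given source (Theorem 2). Unknown sources are the topic of §5 (Theorem 3). In §6 we show that the loss in Theorem 2 has the right order (Theorem 4). The proofs are in the Appendix.

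## 2 Problem

Each *example* is a quantum system with Hilbert space $H=\mathbb C^d$, $2\le d<\infty$. A *state* is a positive semidefinite operator of trace 1. We write $S(\rho):=-\operatorname{Tr}\rho\ln\rho$ and $D(\rho\|\sigma):=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$.

Nature outputs the examples one by one according to a *source* $\omega$. This is a sequence of states $\omega_n$ on $H^{\otimes n}$, each being the marginal of the next. An operator on $H^{\otimes n}$ is *invariant* if it commutes with all permutations $\pi$ of the tensor factors, and a source is *exchangeable* if all $\omega_n$ are invariant. The *power* sources $\rho^{\otimes\infty}$ are exchangeable. The *shuffle* is the channel
$$\mathcal S X:=\frac1{n!}\sum_\pi \pi X\pi^\dagger .$$

Learner has a finite-dimensional quantum memory, whose size may grow with time. At trial $n$ he applies an instrument with finitely or countably many outcomes to his memory and the new example. The instrument may depend on the *record*, i.e., the list of previous outcomes. Thus a record $x$ after $n$ trials has probability $\operatorname{Tr}\omega_nE_x$, for some operators $E_x\ge0$ summing to $I$.

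An *exchangeability martingale* is a strategy for Learner together with non-negative functions $M_n$ of the record such that $M_0=1$ and, under every exchangeable source, $M_n$ is a martingale in the filtration generated by the record. It is then also a martingale in its own filtration, as required in [21], and under such a source it ever reaches $C$ with probability at most $1/C$.

A strategy is *non-disturbing* if its memory after trial $n$ is $H^{\otimes n}$ and, for every exchangeable source $\sigma$ and every record of positive probability, the shuffle maps the conditional state of the memory to $\sigma_n$. Learner can then stop by any rule based on the record, shuffle, and use the examples as if they had never been tested.

Our benchmark is the *deficiency of exchangeability*
$$\Delta_n(\omega):=\min_{\sigma\text{ invariant}}D(\omega_n\|\sigma)=D(\omega_n\|\mathcal S\omega_n)=S(\mathcal S\omega_n)-S(\omega_n) \tag{1}$$
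(for the equalities, see [7]). It is at most $n\ln d$ and, by data processing, non-decreasing in $n$. Set
$$g_n:=\binom{n+d^2-1}{n}\le(n+1)^{d^2-1}.$$
If any measurement of the first $n$ examples produces a number $e\ge0$ whose mean is at most 1 under all power sources, then
$$\mathbb E^\omega\ln e\le\Delta_n(\omega)+\ln g_n \tag{2}$$
(see the Appendix). Our goal is to approach (2) for all $n$ at once with a non-disturbing exchangeability martingale.

**Remark** One cannot approach (2) by measuring the examples separately and applying classical methods. Let the examples come in independent pairs, each in the state $(I-\text{swap})/(d(d-1))$. By Lemma 3 in the Appendix, $\Delta_n/n\to\frac12\ln\frac{2d}{d-1}>\frac12\ln2$. Suppose Learner has only classical memory. Given his record, the first example of a pair is in the state $I/d$, and the second is in a state bounded above by $I/(d-1)$. Comparing with $(I/d)^{\otimes\infty}$, we see that his expected log-capital is at most $n/(2d-2)$.

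## 3 Quantum Confidence Transducers

Let $\mathcal A_n$ be the linear span of the permutations on $H^{\otimes n}$; we regard $\mathcal A_{n-1}$ as a subalgebra of $\mathcal A_n$. By Schur–Weyl duality (see, e.g., [10]),
$$H^{\otimes n}=\bigoplus_\lambda W_\lambda\otimes V_\lambda,\qquad \mathcal A_n=\bigoplus_\lambda I\otimes\operatorname{End}(V_\lambda). \tag{3}$$
Here $\lambda$ ranges over the partitions of $n$ into at most $d$ parts, and $W_\lambda$ and $V_\lambda$ are irreducible representations of the unitary and symmetric groups. We write $A_\lambda\in\operatorname{End}(V_\lambda)$ for the blocks of $A\in\mathcal A_n$ and set $v_\lambda:=\dim V_\lambda$. Invariant states are maximally mixed on each $V_\lambda$. Intuitively, $\lambda$ and $W_\lambda$ hold the bag, and $V_\lambda$ holds the ordering.

A *quantum confidence transducer* keeps all the examples. To each record $x$ it assigns an operator $K_x$ and a number $u(x)>0$, starting from $K=I$ and $u=1$ for the empty record. At trial $n$ it chooses, as a function of the current record $x$:

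- a Hermitian *strangeness operator* $A\in\mathcal A_n$;
- a partition of $(0,1]$ into finitely or countably many intervals of positive length, called *cells*.

For each $\lambda$, let $e_{\lambda,1},e_{\lambda,2},\dots$ be an orthonormal eigenbasis of $A_\lambda$ with eigenvalues $\alpha_{\lambda,1}\ge\alpha_{\lambda,2}\ge\cdots$, and set
$$w_{\lambda,i}:=\frac{\langle e_{\lambda,i}|(K_xK_x^\dagger)_\lambda|e_{\lambda,i}\rangle}{u(x)\,v_\lambda}. \tag{4}$$
We will see that $\sum_iw_{\lambda,i}=1$. Let $\varphi_{\lambda,i}$ be the distribution of the "p-value"
$$\sum_{k<i}w_{\lambda,k}+\theta\,w_{\lambda,i}, \tag{5}$$
where $\theta$ is uniform in $[0,1]$. (If $w_{\lambda,i}=0$, let $\varphi_{\lambda,i}$ be uniform in $[0,1]$.) The transducer performs the measurement whose outcomes are the cells $C$ and whose Kraus operators are
$$L_C:=\bigoplus_\lambda I\otimes\sum_i\sqrt{\varphi_{\lambda,i}(C)}\;|e_{\lambda,i}\rangle\langle e_{\lambda,i}|; \tag{6}$$
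clearly $\sum_CL_C^2=I$. It then sets $K_{xC}:=L_CK_x$ and $u(xC):=u(x)|C|$, where $|C|$ is the length of $C$. Thus $E_x=K_x^\dagger K_x$.

Only the cell is measured: superpositions of different $\lambda$ and $i$ are not resolved any further. The following is the counterpart of Theorem 1 in [21].

**Theorem 1** *Every quantum confidence transducer is well defined and non-disturbing. Under every exchangeable source each record $x$ has probability $u(x)$, as if the cells were selected by independent uniformly distributed p-values.*

**Remark** The restriction to $\mathcal A_n$ is forced (cf. [17]). A non-disturbing strategy followed by the shuffle is a channel fixing every $X=\rho^{\otimes n}$, and in particular fixing $I$. Expanding $\sum_i\operatorname{Tr}[K_i,X]^\dagger[K_i,X]$ over its Kraus operators gives 0. So they commute with all $\rho^{\otimes n}$ and belong to $\mathcal A_n$.

## 4 Ladder Martingales

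Although a transducer does not disturb exchangeable sources, it does disturb other sources, and this may destroy evidence that would have become available later. Fine cells destroy too much, and coarse cells collect too little. We space the cells evenly on the scale of the square root of the evidence collected.

A *ladder martingale* has three parameters:

- a finite or infinite sequence of *checkpoints* $n_1<n_2<\cdots$;
- *steps* $0<h_1\le h_2\le\cdots$;
- arbitrary *reference states* $\tau_n$ on $H^{\otimes n}$.

Let $\mathcal TX:=\int U^{\otimes n}X(U^\dagger)^{\otimes n}dU$ be the average over the Haar measure on the unitary group of $H$, and set
$$T_n:=\mathcal T\bigl((\tau_n+d^{-n}I)/2\bigr).$$
This is an invertible state belonging to $\mathcal A_n$.

Between checkpoints there is only one cell, so nothing happens, and we omit these trials from the record. At checkpoints the cells are indexed by $s=0,1,\dots$. The *height* of a record $x=(s_1,s_2,\dots)$ is $r(x):=\sum_is_ih_i$. At the checkpoint $n=n_j$, with current record $x$, the strangeness operator and the cells are
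$$A:=K_xT_nK_x^\dagger,\qquad C_s:=(p_{s+1},p_s],\qquad p_s:=\exp\bigl(r(x)^2-(r(x)+sh_j)^2\bigr). \tag{7}$$
The capital after the record $x$ is
$$M(x):=\frac{q(x)}{u(x)},\qquad q(x):=\prod_i\bigl(1-e^{-h_i^2}\bigr)e^{-s_ih_i^2}. \tag{8}$$
Each factor of $q$ is a probability distribution in $s_i$. Therefore, by Theorem 1, $M$ is a non-disturbing exchangeability martingale.

**Theorem 2** *For every source $\omega$ there is a ladder martingale such that, for all $n$,*
$$\mathbb E^\omega\ln M_n\ \ge\ \Delta_n(\omega)-8\sqrt{\Delta_n(\omega)}-2d^2\ln(n+1). \tag{9}$$

In view of (2), whenever $\Delta_n/\ln n\to\infty$, it costs a vanishing fraction of the evidence to be on-line, exactly fair and non-disturbing.

**Remark** Some dependence on $d$ is unavoidable. Let $\omega_d$ be a product of $d$ orthogonal pure states, so that $\Delta_d=\ln d!$. Every permutation other than the identity has mean 0 under both $\omega_d$ and $\mathcal S\omega_d$. By the remark in §3, no non-disturbing strategy can tell these two states apart.

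## 5 Unknown Sources

Fix $\kappa\ge1$ and set $\ell_n:=\ln(n+\kappa)$. The *full ladder martingale* has a checkpoint at every trial and steps $h_n:=2\sqrt{\ell_n}$. For $G\ge0$ define
$$\Phi_n(G):=G-8\sqrt{G\ell_n}-5d^2\ell_n .$$
We write $t_+:=\max(t,0)$.

**Theorem 3** *For any reference states, the full ladder martingale has the following properties for all $n$.*

*(a) For every source $\omega$,*
$$\mathbb E^\omega\ln M_n\ge\Phi_n\Bigl(\bigl(\Delta_n(\omega)-D(\omega_n\|\tau_n)\bigr)_+\Bigr).$$

*(b) Suppose $\omega_n\le c\tau_n$. Let $0\le\Gamma\le I$ be any batch test with significance level $\epsilon>0$, in the sense that $\operatorname{Tr}\Gamma\rho^{\otimes n}\le\epsilon$ for all states $\rho$. Then*
$$\mathbb P^\omega\Bigl\{\ln M_n\ge\Phi_n\Bigl(\bigl(\ln\tfrac1{c\epsilon}\bigr)_+\Bigr)\Bigr\}\ \ge\ \operatorname{Tr}\Gamma\omega_n-\frac1{n+1}.$$

*(c) Let $\Psi$ be a purification of an invariant state of $n$ examples. Without any shuffle, the joint state $\Omega$ of the examples and the purifying system after trial $n$, averaged over the records, satisfies $\langle\Psi|\Omega|\Psi\rangle\ge1-2/\kappa$.*

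Part (b) says that the martingale almost matches the power of every batch test. By part (c), even entanglement between the examples and the outside world can be almost preserved throughout the monitoring.

We now choose the reference states. Let $\zeta_m$ be the state on $H^{\otimes m}$ that is proportional to $1/v_\lambda$ on each summand in (3) (cf. [13]). Define two mixtures.

- To obtain $\tau_n'$, cut after each of the first $n-1$ examples independently with probability $1/(n+1)$, and give each resulting segment the state $\zeta_m$, where $m$ is its length.
- Let $\gamma_1,\gamma_2,\dots$ be invertible states, each on some $H^{\otimes m}$, which for every $m$ include a dense set of states on $H^{\otimes m}$. Let $\tau_n''$ be the marginal of $\sum_i2^{-i}\gamma_i^{\otimes\infty}$ on the first $n$ examples.

The *universal ladder martingale* is the full ladder martingale with $\tau_n:=(\tau_n'+\tau_n'')/2$.

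A source is *stationary* if the state of consecutive examples does not depend on their position. A stationary source is *ergodic* if it is not a non-trivial mixture of stationary sources.

**Corollary 1** *The universal ladder martingale satisfies $\mathbb E^\omega\ln M_n=\Delta_n(\omega)+o(n)$ for every stationary source. If $\omega$ is also ergodic, then*
$$\frac1n\ln M_n\to R:=S(\omega_1)-\lim_{m\to\infty}\frac{S(\omega_m)}m$$
*in mean and in probability.*

By subadditivity, $R=\sup_mD(\omega_m\|\omega_1^{\otimes m})/m$. So the capital grows exponentially against every stationary ergodic source that is not a power source.

**Corollary 2** *Fix states $\rho_0\ne\rho_1$, with $\rho_0$ invertible, and consider the source $\rho_0^{\otimes\nu}\otimes\rho_1^{\otimes\infty}$. Let $N$ be the first time the universal ladder martingale reaches $e^b$. If $\nu\to\infty$, $b/\ln\nu\to\infty$ and $b/\nu\to0$, then*
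$$\frac{N-\nu}{b}\to\frac1{D(\rho_1\|\rho_0)}\quad\text{in probability}.$$
*No procedure with false alarm probability at most $e^{-b}$ under $\rho_0^{\otimes\infty}$ achieves a smaller constant, even if it knows $\rho_0$, $\rho_1$ and $\nu$ and destroys the examples.*

## 6 The Price of Being On-Line

For a given source and a single $n$, a batch measurement attains $\Delta_n-O(\ln n)$; see (15) below. For a classical source on $d$ letters the same can be done on-line (cf. [20]). Indeed, use the letter itself as the strangeness. The p-values and the bag together determine the data, and so the likelihood ratio of the p-values has expected logarithm at least $\Delta_n-(d-1)\ln(n+1)$.

For entangled sources, the square root in (9) cannot be removed.

**Theorem 4** *For every $d\ge2$ there is a source $\omega$ with $\Delta_n(\omega)\sim n\ln d$ such that every exchangeability martingale, disturbing or not, satisfies*
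$$\limsup_{n\to\infty}\frac{\Delta_n(\omega)-\mathbb E^\omega\ln M_n}{\sqrt{\Delta_n(\omega)}}\ge\frac1{64}.$$
*This remains true if $M_n$ is only required to have mean at most 1 under $(I/d)^{\otimes\infty}$ for each $n$.*

The source is built from the standard states with large "entanglement spread" (see [11]). Theorems 2 and 4 place the best constant in front of $\sqrt{\Delta_n}$ between $1/64$ and $8$, for every $d$. We do not know whether the extra factor $\sqrt{\ell_n}$ in Theorem 3 is necessary.

## Appendix

Let $v$ be the operator on $H^{\otimes n}$ that multiplies the $\lambda$th summand in (3) by $v_\lambda$. It commutes with $\mathcal A_n$ and with all invariant operators. Besides the data processing, Araki–Lieb and Pinsker inequalities, we use the following properties.

A. For $A\in\mathcal A_n$, the blocks of $\mathcal SA$ are $(\operatorname{Tr}A_\lambda/v_\lambda)I$. The invariant operators form the algebra $\bigoplus_\lambda\operatorname{End}(W_\lambda)\otimes I$. It is spanned by the operators $\rho^{\otimes n}$ and has dimension $\sum_\lambda(\dim W_\lambda)^2=g_n$.

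B. We have $\operatorname{Tr}v^{-1}\le g_n$. Every invariant state $\sigma$ satisfies $\sigma\le v^{-1}$ and $0\le S(\sigma)-\operatorname{Tr}\sigma\ln v\le\ln g_n$.

C. There is a probability measure $\mu$ such that $\sigma\le g_n\int\rho^{\otimes n}\mu(d\rho)$ for every invariant state $\sigma$.

D. If $X\ge0$, then $X\le g_n\mathcal TX$.

E. The logarithm is operator monotone. If $E_y\ge0$, $\sum_yE_y=I$, and the numbers $f_y$ lie in a compact subset of $(0,\infty)$, then $\sum_y(\ln f_y)E_y\le\ln\sum_yf_yE_y$.

F. For any matrix $X$, $XX^\dagger\le cI$ if and only if $X^\dagger X\le cI$.

Property A is part of Schur–Weyl duality, C is from [4], E can be found in [9], and F is elementary. Property B holds because $\sigma=\bigoplus_\lambda\sigma_\lambda\otimes I/v_\lambda$, where $\bigoplus_\lambda\sigma_\lambda$ is a state on a space of dimension $\sum_\lambda\dim W_\lambda=\operatorname{Tr}v^{-1}\le g_n$.

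To check D, note that by Schur's lemma $\mathcal T$ has Kraus operators $F_{\lambda,a,b}=(\dim W_\lambda)^{-1/2}|a\rangle\langle b|\otimes I$, with $a,b$ ranging over an orthonormal basis of $W_\lambda$. We have $I=\sum_{\lambda,a}(\dim W_\lambda)^{1/2}F_{\lambda,a,a}$, and the squares of the coefficients sum to $g_n$. By the Cauchy–Schwarz inequality, for every vector $\psi$,
$$\|X^{1/2}\psi\|^2\le g_n\sum_{\lambda,a}\|X^{1/2}F_{\lambda,a,a}\psi\|^2\le g_n\langle\psi|\mathcal TX|\psi\rangle .$$

Inequality (2) follows from C. The mean of $e$ under $\mathcal S\omega_n$ is at most $g_n$. So, by Jensen's inequality, $\mathbb E^\omega\ln e-\ln g_n$ is at most the relative entropy between the distributions of the outcome under $\omega_n$ and $\mathcal S\omega_n$. This is at most $\Delta_n$ by data processing.

### Proof of Theorem 1

The idea is that the p-value (5) is uniform within each $\lambda$ separately, so the record carries no information about the bag. Formally, we prove by induction that
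$$\mathcal S(K_xK_x^\dagger)=u(x)I. \tag{10}$$
This is true for the empty record. If it holds for the shuffle of $n-1$ examples, it also holds for the shuffle of $n$ examples, since the latter absorbs the former. By Property A the weights (4) then sum to 1 over $i$. Hence the intervals over which the variables (5) range tile $[0,1]$, and $\sum_iw_{\lambda,i}\varphi_{\lambda,i}$ is the uniform distribution. For every $\lambda$ we obtain
$$\frac{\operatorname{Tr}(L_CK_xK_x^\dagger L_C)_\lambda}{v_\lambda}=u(x)\sum_i\varphi_{\lambda,i}(C)\,w_{\lambda,i}=u(x)|C|,$$
which is (10) for $xC$.

An invariant state $\sigma_n$ commutes with $K_x\in\mathcal A_n$. So the unnormalised state of the memory given $x$ is $K_x\sigma_nK_x^\dagger=K_xK_x^\dagger\sigma_n$. Its shuffle is $\mathcal S(K_xK_x^\dagger)\sigma_n=u(x)\sigma_n$. Taking the trace shows that $x$ has probability $u(x)$, and dividing by $u(x)$ shows that the state is restored. ∎

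### Two lemmas on ladder martingales

Fix a checkpoint $n=n_j$, and write $h:=h_j$, $T:=T_n$, $g:=g_n$, and
$$a:=-\sum_{i\le j}\ln\bigl(1-e^{-h_i^2}\bigr).$$
For a record $y$ of length $j$, set $\xi(y):=r(y)+3h/2$.

The operator $vT$ plays the role of the batch likelihood ratio. The first lemma compares it with the height of the record, taking account of all the damage done at earlier checkpoints.

**Lemma 1** *Every record $y$ of length $j$ satisfies*
$$\ln M(y)\ge(\xi(y)-2h)^2-h^2/4-a. \tag{11}$$
*Moreover, summing over all such records,*
$$\sum_ye^{-\xi(y)^2}E_y\le e^{2a}(vT)^{-1}. \tag{12}$$

**Proof** At the $i$th checkpoint $p_{s+1}/p_s\le e^{-h_i^2}$, and so $(1-e^{-h_i^2})p_s\le|C_s|\le p_s$. The product of the $p_s$ along a record telescopes. Since also $\sum_is_ih_i^2\le hr(x)$, every record $x$ of length at most $j$ satisfies
$$e^{-a-r(x)^2}\le u(x)\le e^{-r(x)^2},\qquad q(x)\ge e^{-a-hr(x)}. \tag{13}$$
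Thus $\ln M(y)\ge r(y)^2-hr(y)-a$, which is (11).

Now fix $x$ of length $j-1$ and consider the measurement (7). As a product of contractions, $K_x$ is a contraction. This has two consequences. First, $A\ge0$ and $\operatorname{Tr}A\le1$, so $\alpha_{\lambda,i}\le1/i$. Second, $w_{\lambda,k}\le1/(u(x)v_\lambda)$ for all $k$, so the p-value (5) is at most $i/(u(x)v_\lambda)$.

Suppose $w_{\lambda,i}>0$ and $\varphi_{\lambda,i}(C_s)>0$. Then $p_{s+1}\le i/(u(x)v_\lambda)$, and (13) gives
$$e^{-(r(xs)+h)^2}\,v_\lambda\,\alpha_{\lambda,i}\le e^{-r(x)^2}/u(x)\le e^a .$$
If $w_{\lambda,i}=0$, then $(K_x^\dagger)_\lambda e_{\lambda,i}=0$. In this case $\alpha_{\lambda,i}=0$, and the same bound holds trivially.

The operator
$$Y:=v\sum_se^{-(r(xs)+h)^2}L_{C_s}^2$$
is diagonal in the chosen eigenbasis of $A$. Averaging the last bound over $s$ with the weights $\varphi_{\lambda,i}(C_s)$ gives $Y^{1/2}K_xTK_x^\dagger Y^{1/2}\le e^aI$. Property F, applied to $Y^{1/2}K_xT^{1/2}$, turns this into $K_x^\dagger YK_x\le e^aT^{-1}$. Since $v$ commutes with all the operators involved,
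$$\sum_se^{-(r(xs)+h)^2}E_{xs}\le e^a(vT)^{-1}.$$
Multiply by $q(x)$ and sum over $x$. We have $\sum_xq(x)=1$, $q(x)\ge e^{-a-hr(xs)}$, and $(r+h)^2+hr\le(r+3h/2)^2$. This gives (12). ∎

**Lemma 2** *For every source $\omega$, with $G:=(\Delta_n(\omega)-D(\omega_n\|\tau_n))_+$,*
$$\mathbb E^\omega\ln M_n\ge G-4h\sqrt G-\ln(2g^2)-3a-h^2/4. \tag{14}$$

**Proof** By Property B,
$$\operatorname{Tr}\omega_n\ln v=\operatorname{Tr}(\mathcal S\omega_n)\ln v\ge S(\mathcal S\omega_n)-\ln g.$$
By Property D, $T\ge\tau_n/(2g)$. Together with (1) and the monotonicity of the logarithm, these give
$$\operatorname{Tr}\omega_n\ln(vT)\ge\Delta_n(\omega)-D(\omega_n\|\tau_n)-\ln(2g^2). \tag{15}$$
(By B, $\operatorname{Tr}\sigma vT\le1$ for invariant states $\sigma$. So measuring $vT$ with $\tau_n=\omega_n$ is the batch procedure mentioned in §6.)

Apply Property E to $f_y:=e^{-\xi(y)^2}+\eta$, use (12), and let $\eta\downarrow0$. We obtain $\mathbb E^\omega\xi^2\ge\operatorname{Tr}\omega_n\ln(vT)-2a$, and therefore
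$$\mathbb E^\omega\xi^2\ge z:=\bigl(G-\ln(2g^2)-2a\bigr)_+ .$$
By the triangle inequality in $L^2$ and $z\le G$,
$$\mathbb E^\omega(\xi-2h)^2\ge(\sqrt z-2h)_+^2\ge z-4h\sqrt z\ge z-4h\sqrt G .$$
It remains to use (11). ∎

### Proof of Theorem 2

Take $\tau_n:=\omega_n$ and $h_j:=1$. Let the checkpoints be the times at which $\lfloor\sqrt{\Delta_n}\rfloor$ increases (note that $\Delta_1=0$). Before the first checkpoint $\Delta_n<1$ and $M_n=1$, so (9) holds.

Otherwise, let $n_j$ be the last checkpoint not exceeding $n$. Then $j\le\sqrt{\Delta_n}$, and so $a=-j\ln(1-1/e)\le\sqrt{\Delta_n}/2$. Moreover,
$$\Delta_n\ge\Delta_{n_j}\ge\lfloor\sqrt{\Delta_n}\rfloor^2\ge\Delta_n-2\sqrt{\Delta_n}.$$
Since $M_n=M_{n_j}$, Lemma 2 gives
$$\mathbb E^\omega\ln M_n\ge\Delta_n-7.5\sqrt{\Delta_n}-2(d^2-1)\ln(n+1)-\ln2-1/4,$$
which implies (9). ∎

### Proof of Theorem 3

Now $h^2=4\ell_n$ and $\ell_n\ge\ln2$. Also $a\le\ln2$, because $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$.

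*(a)* The last three terms in (14) total at most $(2d^2+3)\ell_n\le5d^2\ell_n$.

*(b)* Set
$$G:=\bigl(\ln\tfrac1{c\epsilon}\bigr)_+,\qquad z:=\bigl(G-\ln(32g^3(n+1)^2)\bigr)_+ .$$
If $\xi^2\ge z$, then (11) gives
$$\ln M_n\ge z-4h\sqrt G-\ell_n-\ln2\ge G-8\sqrt{G\ell_n}-(3d^2+6)\ell_n\ge\Phi_n(G).$$
It remains to bound $P:=\operatorname{Tr}\omega_nB$, where $B:=\sum_{y:\,\xi(y)^2<z}E_y$. We may assume $z>0$, since otherwise $B=0$.

By (12), $B\le4e^z(vT)^{-1}$. Property F gives $B^{1/2}vTB^{1/2}\le4e^zI$. Since $B\le I$ and $B$ commutes with $v$, it follows that $BTB\le4e^zv^{-1}$. By Property D, $\omega_n\le2cgT$. By Properties B and C, $\operatorname{Tr}\Gamma v^{-1}\le g^2\epsilon$. Hence
$$\operatorname{Tr}\Gamma B\omega_nB\le8cg^3\epsilon e^z=\frac1{4(n+1)^2}.$$
Write $\beta:=1-\operatorname{Tr}\Gamma\omega_n$, split $P=\operatorname{Tr}\omega_n\Gamma B+\operatorname{Tr}\omega_n(I-\Gamma)B$, and apply the Cauchy–Schwarz inequality to each term:
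$$P\le\sqrt{\operatorname{Tr}\Gamma B\omega_nB}+\sqrt{\beta\operatorname{Tr}\omega_nB^2}\le\frac1{2(n+1)}+\frac{\beta+P}2 .$$
Thus $P\le\beta+1/(n+1)$.

*(c)* Let $K_{(i)}$ be the operator assigned to the record of $i$ zeros, so that $K_{(i)}=LK_{(i-1)}$ with $0\le L\le I$. Since $(I-L)^2\le I-L^2$, (10) gives
$$\|(K_{(i)}-K_{(i-1)})\Psi\|^2\le u(0^{i-1})-u(0^i)\le e^{-h_i^2}=(i+\kappa)^{-4}.$$
So $\|K_{(n)}\Psi-\Psi\|\le\sum_{i\ge1}(i+\kappa)^{-2}\le1/\kappa$. Therefore
$$\langle\Psi|\Omega|\Psi\rangle\ge|\langle\Psi|K_{(n)}|\Psi\rangle|^2\ge1-2/\kappa. \qquad∎$$

### Proofs of the corollaries

For an operator $F$ on $H$, let $J(F)$ be the sum of its copies acting on each of the first $n$ examples. The next lemma is a version of spectrum estimation [16] for dependent examples.

**Lemma 3** *Suppose every example has marginal state $\rho$ and, for every Hermitian $F$, the variance of $J(F)$ under $\omega_n$ is $o(n^2)$. Then $S(\mathcal S\omega_n)=nS(\rho)+o(n)$.*

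**Proof** Subadditivity gives $S(\mathcal S\omega_n)\le nS(\rho)$. For the other direction, let $F_1,\dots,F_{d^2}$ be an orthonormal basis of the Hermitian matrices, and let $\mathbf p$ be the spectrum of $\rho$ in decreasing order.

On the $\lambda$th summand in (3), the Casimir operator $\sum_kJ(F_k)^2$ equals $\sum_i\lambda_i(\lambda_i+d+1-2i)\ge\|\lambda\|^2$. The largest eigenvalue there of $\sum_k\operatorname{Tr}(\rho F_k)J(F_k)=J(\rho)$ is $\langle\lambda,\mathbf p\rangle$, since $\lambda$ is the highest weight. On that summand, therefore,
$$\sum_k\bigl(J(F_k)-n\operatorname{Tr}\rho F_k\bigr)^2\ge\|\lambda-n\mathbf p\|^2 .$$
So, if $\lambda$ is measured in the state $\omega_n$, then $\lambda/n\to\mathbf p$ in probability. Now use Property B and the standard uniform estimate $\ln v_\lambda=\sum_i\lambda_i\ln(n/\lambda_i)+O(\ln n)$ (see [10, 12]). ∎

**Proof of Corollary 1** If $\gamma_i$ is a state on $H^{\otimes m}$, stationarity and Property E give
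$$-\operatorname{Tr}\omega_n\ln\tau_n\le-\frac nm\operatorname{Tr}\omega_m\ln\gamma_i+O(1).$$
By the choice of $\gamma_i$, the quantity $-\operatorname{Tr}\omega_m\ln\gamma_i$ can be made arbitrarily close to $S(\omega_m)$. Taking $m$ large, we obtain $D(\omega_n\|\tau_n)=o(n)$. The first statement now follows from Theorem 3(a) and (2).

If $\omega$ is ergodic, the mean ergodic theorem allows us to apply Lemma 3, and so $\mathbb E^\omega\ln M_n/n\to R$. The ergodic quantum Stein lemma [2] states that, for every $\eta\in(0,1)$, the minimum of $\operatorname{Tr}\omega_1^{\otimes n}\Pi$ over projections $\Pi$ with $\operatorname{Tr}\omega_n\Pi\ge\eta$ is $e^{-nR+o(n)}$. The same follows for general tests $0\le\Gamma\le I$, by passing to the spectral projection of $\Gamma$ for $[\eta/2,1]$.

For $\delta>0$, the event $\{\ln M_n\ge n(R+\delta)\}$ has probability at most $e^{-n(R+\delta)}$ under $\omega_1^{\otimes\infty}$. Hence its probability under $\omega$ tends to 0. Furthermore, $\omega_n\le I$ implies $\mathbb P^\omega\{\ln M_n\ge n\ln d+t\}\le e^{-t}$. So $\mathbb E^\omega(\ln M_n/n-R)_+\to0$. Together with the convergence of the means, this gives convergence in $L^1$. ∎

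**Proof of Corollary 2** Write $D:=D(\rho_1\|\rho_0)$. Fix $\delta\in(0,1)$ and a small $\eta>0$, and set $k:=\lceil(1+\delta)b/D\rceil$ and $n:=\nu+k$. By Property B and the definition of $\tau_n'$, we have $\omega_n\le c\tau_n$ with $\ln c=O(\ln\nu)$.

By Stein's lemma [15], there are tests $\Gamma_1$ on $k$ examples with $\operatorname{Tr}\Gamma_1\rho_1^{\otimes k}\to1$ and $\operatorname{Tr}\Gamma_1\rho_0^{\otimes k}\le e^{-k(D-\eta)}$.

Since $\rho_0$ is invertible, the states $\rho\le e^\eta\rho_0$ form a neighbourhood of $\rho_0$. Let $\Gamma_0$ apply an informationally complete measurement to each of the first $\nu$ examples and check that the frequencies are within a small fixed distance of those expected under $\rho_0$. By Hoeffding's inequality, $\operatorname{Tr}\Gamma_0\rho_0^{\otimes\nu}\to1$, while $\operatorname{Tr}\Gamma_0\rho^{\otimes\nu}$ is exponentially small in $\nu$, uniformly outside that neighbourhood.

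As $k=o(\nu)$, the test $\Gamma_0\otimes\Gamma_1$ eventually has significance level $e^{-k(D-2\eta)}$, and its power tends to 1. Since $\ln\nu=o(b)$, Theorem 3(b) shows that, for small enough $\eta$, $M_n\ge e^b$ with probability tending to 1.

Conversely, consider any procedure with false alarm probability at most $e^{-b}$, ours included, and let $k':=\lfloor(1-\delta)b/D\rfloor$. Regard the first $\nu$ examples as part of the apparatus. Then raising an alarm by trial $\nu+k'$ is a test whose probability under $\rho_0^{\otimes k'}$ is at most $e^{-k'D/(1-\delta)}$. By the strong converse [18], its probability under $\rho_1^{\otimes k'}$ tends to 0. ∎

### Proof of Theorem 4

The source repeatedly offers a large amount of evidence in superposition with almost none. If Learner does not find out which it is, he falls behind temporarily. If he does, he destroys the superposition and loses a fixed amount for ever.

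*The source.* Divide the examples into consecutive blocks $\mathsf A_1,\mathsf B_1,\mathsf A_2,\mathsf B_2,\dots$, where $\mathsf A_j$ and $\mathsf B_j$ contain $k_j:=\lceil j/\ln d\rceil$ examples each. Set $m_j:=k_j\ln d$ and $d_j:=e^{m_j}$. Let $n_j$ be the last trial of $\mathsf A_j$, so that $n_j\ln d\sim j^2$. The pairs $\mathsf A_j\mathsf B_j$ are independent and are in the pure states
$$\frac1{\sqrt2}\,|0\rangle|0\rangle+\frac1{\sqrt{2(d_j-1)}}\sum_{i=1}^{d_j-1}|i\rangle|i\rangle ,$$
written in orthonormal bases of the blocks that we now choose.

If the bases are drawn independently and uniformly, the average of $\omega_n$ is $d^{-n}I$. By Property B, the sum
$$\sum_{n\ge1}\frac{d^n\operatorname{Tr}\omega_nv^{-1}}{n(n+1)g_n}$$
then has mean at most 1. Fix bases for which it is at most 1. By Property B and Jensen's inequality,
$$S(\mathcal S\omega_n)\ge-\ln\operatorname{Tr}\omega_nv^{-1}\ge n\ln d-O(\ln n).$$

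Let $\sigma:=(I/d)^{\otimes\infty}$. Each of $\mathsf A_j$ and $\mathsf B_j$ has entropy $S_j\le m_j/2+\ln2$. Therefore
$$G_j:=D(\omega_{n_j}\|\sigma_{n_j})=n_j\ln d-S_j=\Delta_{n_j}+O(\ln j). \tag{16}$$
By monotonicity, $\Delta_n\sim n\ln d$.

Fix Learner's strategy. Let $P$ and $P_*$ be the distributions of the record after trial $n_j$ under $\omega$ and $\sigma$, and set $C_j:=D(P\|P_*)$. By Jensen's inequality, $\mathbb E^\omega\ln M_{n_j}\le C_j$.

Measuring whether $\mathsf B_j$ is in the state $|0\rangle$ would produce a fair bit. Let $P_0$ and $P_1$ be the distributions of the record given that it is and that it is not, so that $P=(P_0+P_1)/2$. Let $t_j\in[0,1]$ be the total variation distance between $P_0$ and $P_1$.

*The temporary loss.* We have $P\le d^{n_j}P_*$. In the branch corresponding to $P_1$, the state of the first $n_j$ examples has eigenvalues at most $1/(d_j-1)\le2/d_j$, and so $P_1\le2d^{n_j}e^{-m_j}P_*$. The set of records on which $P>2P_1$ has $P$-probability at most twice the total variation distance between $P$ and $P_1$, that is, at most $t_j$. Thus
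$$C_j\le n_j\ln d-m_j+\ln4+t_jm_j,$$
and (16) gives
$$G_j-C_j\ge(1/2-t_j)\,m_j-\ln8 . \tag{17}$$

*The permanent loss.* Let $X$ be the record and $Q$ the memory after trial $n_j$. Let $F_j$ be the relative entropy between the joint states of $XQ$ under $\omega$ and $\sigma$. By data processing, $C_j\le F_j\le G_j$.

The record and memory after trial $n_{j+1}$ are obtained by applying a channel to $XQ\mathsf B_j\mathsf A_{j+1}$. Under $\sigma$, the last two systems are maximally mixed and independent of $XQ$. Under $\omega$, $\mathsf A_{j+1}$ is independent of the other three. Writing $S(\cdot\mid\cdot)$ for conditional entropy under $\omega$, we obtain
$$F_{j+1}\le F_j+m_j-S(\mathsf B_j\mid XQ)+m_{j+1}-S_{j+1},$$
whereas $G_{j+1}=G_j+m_j+S_j+m_{j+1}-S_{j+1}$. The Araki–Lieb inequality, applied for each value of $X$, gives $S(\mathsf B_j\mid XQ)\ge-S(\mathsf B_j\mid X)$. Hence
$$(G_{j+1}-F_{j+1})-(G_j-F_j)\ge S_j-S(\mathsf B_j\mid X)\ge\frac{D(P_0\|P)+D(P_1\|P)}2\ge\frac{t_j^2}2 . \tag{18}$$
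The second inequality is data processing for the mutual information between $\mathsf B_j$ and $X$, and the third is Pinsker's.

*Conclusion.* Let $J$ be large. If $t_j<1/4$ for some $j\in[J,2J)$, then (17) gives $G_j-C_j\ge j/4-\ln8\ge j/64$. Otherwise, summing (18) gives
$$G_{2J}-C_{2J}\ge G_{2J}-F_{2J}\ge J/32 .$$
So $G_j-C_j\ge j/64$ for infinitely many $j$. It remains to use (16) and $\sqrt{\Delta_{n_j}}\sim j$. ∎
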